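# Internalization of Externalities in Interdependent Security: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish agents whose security is interdependent do not, in general, choose socially optimal investments. For a population game built on the Chung–Lu random graph, La proved that every local minimizer of social cost is a Nash equilibrium of a game with modified costs. He also showed that this equilibrium is unique, and is the unique social optimum, when the modified risk exposure is strictly increasing. His model has finitely many degree classes, a compact interval of investments, and a strictly convex, decreasing infection probability. The risk exposure is an increasing function of the vulnerability of a neighbor, and both functions satisfy mild continuity and differentiability conditions.

Under the same model assumptions, we obtain both statements in a few lines from one function of one real variable. The proof does not use multipliers, derivatives of the infection probability, or monotonicity of best responses. For uniqueness, the modified exposure only has to be nondecreasing on $[0,1]$. The same argument shows, without a fixed point theorem, that the unmodified game has exactly one equilibrium. Finally, we derive La's two theorems on the degree distribution together, the one for social optima again under the monotonicity condition.

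**Index Terms:** Interdependent security, population games, externalities, potential functions.

## I. Introduction

An organization that protects its computers also protects its partners, because it is less likely to pass an infection on to them. It pays the whole cost of this protection and receives only part of the benefit. Problems of this kind are known as *interdependent security* (IDS) problems [2]. A classical remedy is to *internalize* the externality by charging each agent for the risk that it imposes on others.

La [1] identified the appropriate charge for a large network, modeled as a population game in which agents are grouped by degree. If a typical neighbor is infected by an attack with probability $z$, an agent expects $g^+(z)$ attacks from each neighbor. La's *modified game* makes the agent pay as if this number were

$$\vartheta(z)=g^+(z)+z\,\dot g^+(z).$$

His main theorem says that every local minimizer of social cost is a Nash equilibrium (NE) of the modified game. The proof in [1] computes the gradient of the social cost and matches two systems of Karush–Kuhn–Tucker (KKT) conditions. Uniqueness requires a further argument.

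Our aim is a simpler proof. We keep the model of [1], whose hypotheses are Assumptions 1 and 2 below, and establish the following.

1. Every local minimizer of social cost is an NE of the modified game. If $\vartheta$ is nondecreasing on $[0,1]$, this NE is unique and is the unique global minimizer. Both claims follow from the slope at zero of one scalar function (Section V-B).

2. After one substitution, the same proof shows that the original game has exactly one NE. The risk exposure there is no smaller than at any local minimizer of social cost (Section V-C).

3. A stochastically larger weighted degree distribution cannot raise the risk exposure at the NE. If $\vartheta$ is nondecreasing on $[0,1]$, the same holds at the social optimum. One argument covers both cases (Section VI).

These results are La's, apart from small relaxations noted below, and our tools are classical. The contribution is the shorter derivation. It relies on no result from [1] or from the other works cited.

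Section II discusses earlier work, and Sections III and IV set up the model and the identity on which the proof rests. Sections V and VI state the results, and Section VII concludes. The proofs are in the appendices.

## II. Related Literature

Kunreuther and Heal [2] introduced IDS games. La studied population game versions with cascades of infection [3] and with degree correlations [4], in addition to the model of [1] considered here.

The analysis in [1] has several separate parts. Existence of an NE comes from Brouwer's theorem, and uniqueness from monotonicity of best responses. The relation between local minimizers and NEs comes from KKT conditions. Uniqueness in the modified game is stated with its proof omitted, by analogy with the original game. The effect of the degree distribution is proved once for NEs and again, with KKT conditions, for social optima. We know of no other published proof for this model.

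Charging agents their marginal external cost is Pigou's idea. Beckmann, McGuire and Winsten [5] applied it to traffic, and they characterized equilibria as minimizers of an integral of the cost function. We use this device in Theorem 2. Sandholm [6], [7] developed potential functions and externality pricing for population games. Lahkar and Mukherjee [8] showed, for aggregative games, that such pricing turns the aggregate payoff into a potential.

The arguments closest to ours show that minimizers of a potential are equilibria by moving a small mass of players to other actions. Graber [9] gives an exposition. Liu and Pfeiffer [10, Theorem 3.4] prove both directions for a convex function, with Lipschitz gradient, of an aggregate that is linear in the distribution of actions. They differentiate along a segment for one direction and use the tangent inequality for the other. We follow this pattern. Differentiating along a segment is also the textbook way to obtain optimality conditions in convex optimization [11, Ch. II].

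The results of [9], [10] do not directly give La's theorem. His planner compares only nearby *pure* profiles, and moving a fraction of a population leaves this class. His social cost also need not be convex. We handle both points by writing the social cost as a convex function plus an increasing function of a convex function. This class of objectives is familiar from the reweighting methods of Ochs et al. [12].

## III. Model and Problem Formulation

We recall the model of [1]. Agents are the nodes of a large dependence graph, and their degrees lie in $\mathcal D=\{1,\dots,D_{\max}\}$. The agents of degree $d$ form a continuum of mass $s_d>0$, where $\sum_d s_d=1$. Put

$$d_{\rm avg}=\sum_{d\in\mathcal D} d\,s_d,\qquad w_d=\frac{d\,s_d}{d_{\rm avg}}.$$

In the Chung–Lu approximation, the *weighted degree distribution* $(w_d)$ is the degree distribution of a random neighbor. We suppress the dependence on $\mathbf s=(s_d)$ until Section VI.

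**i. Actions.** Each agent chooses an investment in $\mathcal A=[I_{\min},I_{\max}]$, where $0\le I_{\min}<I_{\max}<\infty$. A *social state* assigns to each population $d$ a probability distribution $\mathbf x_d$ on $\mathcal A$. In a *pure profile* $\mathbf a=(a_d)\in\mathcal A^{D_{\max}}$, all agents of degree $d$ invest $a_d$.

**ii. Attacks.** An agent is attacked directly with probability $\tau_A>0$, and it may also be attacked by infected neighbors. If it has invested $a$, each attack succeeds with probability $p(a)$. A successful attack causes a loss $L>0$.

**Assumption 1.** The function $p:\mathcal A\to[0,1]$ is continuous, decreasing and strictly convex, with a continuous derivative on $(I_{\min},I_{\max})$.

Such a function is necessarily strictly decreasing. The *vulnerability* of a neighbor is

$$\rho(\mathbf a)=\sum_{d\in\mathcal D}w_d\,p(a_d)\in[0,1].$$

For a general social state, $p(a_d)$ is replaced by $\int p\,d\mathbf x_d$. The *risk exposure*, or expected number of attacks from one neighbor, is $e(\mathbf a)=g^+(\rho(\mathbf a))$.

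**Assumption 2.** The function $g^+:\mathbb R_+\to\mathbb R_+$ is continuous and strictly increasing, is differentiable on $(0,\infty)$, and satisfies $g^+(0)=0$.

The *modified exposure* is $\vartheta(z)=g^+(z)+z\,\dot g^+(z)$ for $z>0$. We set $\vartheta(0)=0$, which agrees with the formula whenever $\dot g^+(0)$ is finite. Note that $\vartheta\ge g^+$.

**iii. Costs.** An agent of degree $d$ that invests $a$ and is charged for $t\ge0$ attacks per neighbor pays

$$c_d(a,t)=(\tau_A+d\,t)\,L\,p(a)+a. \tag{1}$$

In the *original game* $t=g^+(\rho)$, and in the *modified game* $t=\vartheta(\rho)$. We write $t=\phi(\rho)$ to cover both. A single agent has no influence on $\rho$.

**Definition 1.** A social state with vulnerability $\rho$ is an NE if every population $d$ is concentrated on minimizers of $c_d(\cdot,\phi(\rho))$ over $\mathcal A$.

## IV. Preliminaries

The function $c_d(\cdot,t)$ is continuous and strictly convex, so it has exactly one minimizer. Hence every NE is a pure profile, and from now on we consider only pure profiles.

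Define

$$K(\mathbf a)=\sum_{d\in\mathcal D}s_d\big(\tau_A L\,p(a_d)+a_d\big),\qquad \Lambda=L\,d_{\rm avg}.$$

Both $K$ and $\rho$ are convex, because $p$ is. Since $L\,d\,s_d=\Lambda w_d$, summing (1) over the populations gives

$$\sum_{d\in\mathcal D}s_d\,c_d(b_d,t)=K(\mathbf b)+\Lambda\,t\,\rho(\mathbf b) \tag{2}$$

for every profile $\mathbf b$ and every $t\ge0$.

For fixed $t$, the left side of (2) is minimized exactly when each $b_d$ minimizes $c_d(\cdot,t)$. Taking $t=\phi(\rho(\mathbf a))$, we see that **$\mathbf a$ is an NE if and only if**

$$K(\mathbf b)-K(\mathbf a)+\Lambda\,\phi(\rho(\mathbf a))\big(\rho(\mathbf b)-\rho(\mathbf a)\big)\ \ge\ 0\quad\text{for all }\mathbf b\in\mathcal A^{D_{\max}}. \tag{3}$$

Because the minimizers are unique, at an NE the inequality is strict for every $\mathbf b\ne\mathbf a$.

The next lemma is needed only for the comparisons in Corollary 1 and Theorem 3. It plays no part in the main theorem.

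**Lemma 1** (cf. [1, Corollary 1])**.** *Let Assumption 1 hold and let $0<r\le r'$. Suppose that $a$ minimizes $rLp(x)+x$ and $a'$ minimizes $r'Lp(x)+x$ over $x\in\mathcal A$. Then $p(a')\le p(a)$. The inequality is strict if $r<r'$ and $a$ is an interior point of $\mathcal A$.*

*Proof:* See Appendix C. ∎

## V. Main Results: Internalization of Externalities

### A. Social optima

The social cost of a profile is the total cost of all agents in the original game:

$$C_T(\mathbf a)=\sum_{d\in\mathcal D}s_d\,c_d\big(a_d,\,g^+(\rho(\mathbf a))\big).$$

Local and global minimizers are taken over $\mathcal A^{D_{\max}}$, boundary included. By (2),

$$C_T(\mathbf a)=K(\mathbf a)+\Lambda\,h(\rho(\mathbf a)),\qquad h(z):=z\,g^+(z). \tag{4}$$

The function $h$ is increasing and differentiable on $[0,1]$, with

$$\dot h=\vartheta. \tag{5}$$

For $z>0$ this is the product rule. At $z=0$ it holds because $h(z)/z=g^+(z)\to0$.

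### B. Social optima and the modified game

**Theorem 1** (cf. [1, Theorem 2 and Corollary 3])**.** *Let Assumptions 1 and 2 hold.*

*(i) If $\mathbf a$ is a local minimizer of $C_T$, then $\mathbf a$ is an NE of the modified game.*

*(ii) If $\vartheta$ is nondecreasing on $[0,1]$, then the modified game has exactly one NE. This NE is the unique global minimizer of $C_T$, and $C_T$ has no other local minimizer.*

*Proof:* See Appendix A. ∎

The idea is as follows. Let $f(\epsilon)$ be the social cost when a fraction $\epsilon$ of each population switches from $a_d$ to $b_d$. Its slope at zero is the left side of the equilibrium condition (3). The planner cannot split populations in this way, but it can prescribe the average investment $(1-\epsilon)a_d+\epsilon b_d$, which costs no more. So the slope is nonnegative at a local minimizer. When $\vartheta$ is nondecreasing, $f$ is convex and the implication can be reversed.

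Part (ii) is stated in [1] for $\vartheta$ strictly increasing on all of $\mathbb R_+$. Under either hypothesis $h$ is convex and increasing on $[0,1]$, so (4) shows that $C_T$ is strictly convex. Thus convexity of the social cost, although not assumed in [1], follows from the hypothesis used there for uniqueness.

The proof never differentiates $p$, and it does not require $\dot g^+$ to be continuous. Boundary points therefore need no separate treatment.

**Example.** Take $\mathcal A=[0,1]$, $p(a)=1-\sqrt a$ and $g^+(z)=\sqrt z$. Assumptions 1 and 2 hold, but neither $\dot p(0)$ nor $\dot g^+(0)$ is finite. A gradient computation would have to treat the corresponding boundary profiles separately. Theorem 1 applies directly, with $\vartheta(z)=\tfrac32\sqrt z$.

### C. Nash equilibrium of the original game

**Theorem 2** (cf. [1, Lemma 1 and Theorem 1])**.** *Under Assumptions 1 and 2, the original game has exactly one NE, denoted $\mathbf a^{NE}$. It is the unique minimizer of*

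$$K(\mathbf a)+\Lambda\int_0^{\rho(\mathbf a)}g^+(z)\,dz. \tag{6}$$

*Proof:* See Appendix B. ∎

Comparing (4) with (6) shows the source of the inefficiency. Selfish agents behave like a planner who counts $\int_0^\rho g^+(z)\,dz$ in place of the true quantity $\rho\,g^+(\rho)$.

**Corollary 1** (cf. [1, Corollary 2])**.** *Under Assumptions 1 and 2, every local minimizer $\mathbf a^\star$ of $C_T$ satisfies $e(\mathbf a^\star)\le e(\mathbf a^{NE})$.*

*Proof:* See Appendix C. ∎

## VI. Effects of Node Degree Distribution

By Theorem 1(ii), a social optimum is itself an NE when $\vartheta$ is nondecreasing on $[0,1]$. La's argument for equilibria [1, Appendix D] then covers social optima as well, and no second KKT analysis is needed.

**Theorem 3** (cf. [1, Theorems 3 and 4])**.** *Let Assumptions 1 and 2 hold, and let the population size vectors $\mathbf s^1,\mathbf s^2$ satisfy*

$$\sum_{\ell=1}^d w_\ell(\mathbf s^1)\ \le\ \sum_{\ell=1}^d w_\ell(\mathbf s^2)\quad\text{for all }d\in\mathcal D. \tag{7}$$

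*Suppose that one of the following holds:*

*(a) $\mathbf a^i$ is the NE of the original game for $\mathbf s^i$, $i=1,2$;*

*(b) $\vartheta$ is nondecreasing on $[0,1]$, and $\mathbf a^i$ is the minimizer of social cost for $\mathbf s^i$, $i=1,2$.*

*Then $e(\mathbf a^1;\mathbf s^1)\le e(\mathbf a^2;\mathbf s^2)$ and $a^1_d\le a^2_d$ for all $d\in\mathcal D$. If, in addition, (7) is strict for some $d$ and $\mathbf a^2$ is an interior point of $\mathcal A^{D_{\max}}$, then $e(\mathbf a^1;\mathbf s^1)<e(\mathbf a^2;\mathbf s^2)$.*

*Proof:* See Appendix D. ∎

## VII. Conclusions

In La's model, the social cost is a convex function plus an increasing function of the vulnerability, which is itself convex. The equilibrium condition of the modified game is what results from linearizing this increasing function. One derivative along a segment therefore shows that local minimizers of social cost are equilibria. When the modified exposure is nondecreasing, the tangent inequality gives the converse and uniqueness. The original game has the same structure with a different outer function.

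## Appendix A: Proof of Theorem 1

For profiles $\mathbf a,\mathbf b$ and $\epsilon\in[0,1]$, let

$$f(\epsilon)=(1-\epsilon)K(\mathbf a)+\epsilon K(\mathbf b)+\Lambda\,h\big((1-\epsilon)\rho(\mathbf a)+\epsilon\rho(\mathbf b)\big).$$

By (4), $f(0)=C_T(\mathbf a)$ and $f(1)=C_T(\mathbf b)$. By (5), the right derivative

$$\dot f(0)=K(\mathbf b)-K(\mathbf a)+\Lambda\,\vartheta(\rho(\mathbf a))\big(\rho(\mathbf b)-\rho(\mathbf a)\big)$$

is the left side of (3) for the modified game.

(i) Let $\mathbf a$ be a local minimizer and let $\mathbf b$ be arbitrary. Since $K$ and $\rho$ are convex and $h$ is increasing, for all small $\epsilon>0$ we have

$$f(\epsilon)\ \ge\ C_T\big((1-\epsilon)\mathbf a+\epsilon\mathbf b\big)\ \ge\ C_T(\mathbf a)=f(0).$$

Hence $\dot f(0)\ge0$, which is (3).

(ii) Now $\dot h$ is nondecreasing, so $h$ and $f$ are convex. If $\mathbf a$ is an NE and $\mathbf b\ne\mathbf a$, the strict form of (3) gives

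$$C_T(\mathbf b)-C_T(\mathbf a)=f(1)-f(0)\ \ge\ \dot f(0)\ >\ 0.$$

So any NE is the unique global minimizer of $C_T$, and there is at most one NE. A global minimizer exists because $C_T$ is continuous on a compact set. By (i), it is an NE, and so is every local minimizer. ∎

## Appendix B: Proof of Theorem 2

Appendix A uses only that $h$ is increasing and differentiable on $[0,1]$, that $\dot h$ is the function $\phi$ in (3), and, for part (ii), that $\dot h$ is nondecreasing. All of this holds for $h(z)=\int_0^z g^+(u)\,du$ and $\phi=g^+$. With this choice, (6) takes the place of $C_T$, and part (ii) is the claim. ∎

## Appendix C: Proofs of Lemma 1 and Corollary 1

*Lemma 1.* If $r=r'$, then $a=a'$ by strict convexity. Let $r<r'$. Adding the inequalities

$$rLp(a)+a\le rLp(a')+a',\qquad r'Lp(a')+a'\le r'Lp(a)+a$$

gives $(r'-r)\big(p(a')-p(a)\big)\le0$, so $p(a')\le p(a)$. Equality forces $a'=a$, because $p$ is strictly decreasing. If $a$ is interior, we would then have $rL\dot p(a)=-1=r'L\dot p(a)$, which contradicts $r<r'$. ∎

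*Corollary 1.* Suppose that $\rho(\mathbf a^\star)>\rho(\mathbf a^{NE})$. Then

$$\vartheta(\rho(\mathbf a^\star))\ \ge\ g^+(\rho(\mathbf a^\star))\ >\ g^+(\rho(\mathbf a^{NE})).$$

By Theorem 1(i), $\mathbf a^\star$ is an NE of the modified game, so Lemma 1 gives $p(a^\star_d)\le p(a^{NE}_d)$ for every $d$. Averaging with weights $w_d$ yields $\rho(\mathbf a^\star)\le\rho(\mathbf a^{NE})$, a contradiction. Hence $\rho(\mathbf a^\star)\le\rho(\mathbf a^{NE})$, and applying $g^+$ proves the claim. ∎

## Appendix D: Proof of Theorem 3

Take $\phi=g^+$ in case (a) and $\phi=\vartheta$ in case (b). In both cases $\phi$ is nondecreasing on $[0,1]$, $\phi\ge g^+$, and $\mathbf a^i$ is an NE of the corresponding game. In case (b), the last fact is Theorem 1(i).

Write $w^i_d=w_d(\mathbf s^i)$, $\rho_i=\rho(\mathbf a^i;\mathbf s^i)$ and $q_d=p(a^2_d)$. Let $U_d=\sum_{\ell\le d}(w^2_\ell-w^1_\ell)$. By (7), $U_d\ge0$, and $U_{D_{\max}}=0$. By Lemma 1, $q_d$ is nonincreasing in $d$. Summation by parts gives

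$$\rho_2-\sum_{d\in\mathcal D}w^1_d\,q_d=\sum_{d=1}^{D_{\max}-1}U_d\,(q_d-q_{d+1})\ \ge\ 0. \tag{8}$$

Suppose that $\rho_1\ge\rho_2$. Then $\phi(\rho_1)\ge\phi(\rho_2)$, so $p(a^1_d)\le q_d$ for all $d$ by Lemma 1. Together with (8), this gives

$$\rho_1\ \le\ \sum_{d\in\mathcal D}w^1_d\,q_d\ \le\ \rho_2. \tag{9}$$

Thus $\rho_1>\rho_2$ is impossible, and $e(\mathbf a^1;\mathbf s^1)=g^+(\rho_1)\le g^+(\rho_2)=e(\mathbf a^2;\mathbf s^2)$. Since $\phi(\rho_1)\le\phi(\rho_2)$, Lemma 1 also gives $p(a^1_d)\ge p(a^2_d)$, that is, $a^1_d\le a^2_d$.

Finally, let $\mathbf a^2$ be interior and let $U_d>0$ for some $d$, necessarily with $d<D_{\max}$. Every $q_\ell$ exceeds $p(I_{\max})\ge0$, so $\rho_2>0$ and $\phi(\rho_2)\ge g^+(\rho_2)>0$. Therefore $\tau_A+\ell\,\phi(\rho_2)$ is strictly increasing in $\ell$, and the strict part of Lemma 1 gives $q_d>q_{d+1}$. So (8) is strict, and (9) now rules out $\rho_1\ge\rho_2$. Hence $\rho_1<\rho_2$, and the strict inequality between the exposures follows because $g^+$ is strictly increasing. ∎
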